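# C-Pareto Optimality via Fair Improvement

Claude

*Autonomous unpublished manuscript*

## Abstract

Imprecise learning trains one model for a continuum of operators, each with their own notion of generalisation. The main theorem of Singh et al. (2024) gives an update that helps some operator and harms none. Such updates can nevertheless stall far from C-Pareto optimality. We give a prior-free update that harms nobody and gives *every* operator at least a fraction $1/(q+1)$ of the largest gain that a safe step could give them, where $q$ is the number of parameters. This fraction is optimal. For convex risks, the update converges linearly to a C-Pareto optimal model, and a first-order variant reaches relative accuracy $\varepsilon$ for all operators in $O(q^2\log(1/\varepsilon))$ queries plus a start-up cost. The objectives may conflict, be nonsmooth, and form an arbitrary infinite family. We also prove that the optimal dimension-free deterministic rate for $K$ smooth convex objectives is $\Theta(\min\{1,K/T^2\})$ after $T$ queries. Hence no deterministic guarantee can be free of both the dimension and the number of operators.

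## 1 Introduction

A model is usually trained once and then used by many people. Under distribution shift, they need not agree on what it means to generalise: one doctor may care about the average hospital, another about the hardest one. Singh et al. (2024) proposed *imprecise learning* for this situation. The learner trains a hypothesis that takes a preference $\lambda$ as an extra input, and the operator supplies $\lambda$ at deployment. Training then involves one objective for each $\lambda$. Their Theorem 4.1 shows that a step along the shortest average of the gradients is a *C-Pareto improvement*, meaning that it raises no objective and lowers at least one.

This guarantee has two shortcomings. First, it does not compare what an operator receives with what they could have received. Second, the step vanishes as soon as a single operator is stationary. If the model is already optimal for the average-case doctor, training stops, even when the risk-averse doctor could gain a great deal at no cost to anyone. Section 5 shows that the iteration can stall in this way on two-dimensional quadratics.

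In this work we ask: *can a learner with no prior over the operators collect every gain that harms nobody?* We obtain four results.

1. A centroid update gives every operator an optimal share of their safe gain, without convexity of the risks. With convexity, it makes a C-Pareto improvement whenever one exists and converges linearly to C-Pareto optimality (Theorem 3.3).
2. For convex risks, there is an improvement that is C-Pareto optimal and whose remaining trade-offs are bounded by the sharp constant $q$ (Theorem 3.4).
3. For convex risks, linear convergence is achievable from values and subgradients, with a number of queries independent of the set of operators (Theorem 4.1).
4. Any dimension-free deterministic method must pay for the number of operators, and we determine the exact order of this cost (Theorem 4.2).

Section 2 fixes the setting and reviews earlier work. Section 3 develops fair improvement, Section 4 treats its first-order complexity, Section 5 gives examples, and Section 6 concludes. Proofs are collected in Appendix A.

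## 2 Preliminaries

Let $\Xi\subset\mathbb R^q$ be a compact convex parameter set with non-empty interior, and let the choice space $\Lambda$ be any non-empty set. An augmented hypothesis $\bar h_\xi(\cdot,\lambda)$ has a risk profile $\boldsymbol{\mathcal R}(\xi,\lambda)\in\mathbb R^d$ over $d$ domains, which may be empirical or population risks. Operator $\lambda$ wishes to minimise

$$F_\lambda(\xi)=\rho_\lambda[\boldsymbol{\mathcal R}(\xi,\lambda)],$$

where $\rho_\lambda$ is an aggregator such as Conditional Value-at-Risk (CVaR). We assume that each $F_\lambda$ is continuous.

We say that the risks are *convex* if each $F_\lambda$ is convex on a neighbourhood of $\Xi$. This holds for CVaR when the loss is convex in the prediction and $\bar h_\xi$ is affine in $\xi$.

We specify examples directly through $F_\lambda$. Up to an additive constant, any bounded family arises from one domain with target $0$, absolute loss, and $\bar h_\xi(\cdot,\lambda)=F_\lambda(\xi)+\text{const}$.

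### 2.1 Imprecise Risk Optimisation

Write $z\succeq\xi$ if $F_\lambda(z)\le F_\lambda(\xi)$ for all $\lambda$. If one of these inequalities is strict, $z$ is a *C-Pareto improvement* on $\xi$. A parameter that admits no such improvement in $\Xi$ is *C-Pareto optimal*.

For differentiable objectives, let $v$ be the shortest vector in the closed convex hull of $\{\nabla F_\lambda(\xi)\}_{\lambda\in\Lambda}$. It satisfies

$$\langle\nabla F_\lambda(\xi),v\rangle\ge\|v\|^2\qquad\text{for all }\lambda. \tag{1}$$

Imprecise Risk Optimisation (IRO) moves to $\xi-\eta v$. Theorem 4.1 of Singh et al. (2024) states that this is a C-Pareto improvement for a suitable $\eta>0$.

That statement requires $v\neq0$ and some uniformity in $\lambda$. For example, if $F_\lambda(\xi)=\xi+\xi^2/\lambda$ with $\lambda\in(0,1]$, then $v=1$ at $\xi=0$, yet every step harms someone. We therefore read the theorem as assuming that the gradients share a modulus of continuity. This is automatic when $\Lambda$ is compact and the gradient is jointly continuous.

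### 2.2 Previous Work

**Common descent.** IRO extends multiple-gradient descent (Fliege and Svaiter, 2000; Désidéri, 2012). Rates for this family of methods were proved by Fliege et al. (2019), accelerated by Tanabe et al. (2023), and unified by Hu et al. (2026). Sampaio (2025) gives lower bounds. These results measure Pareto stationarity or *weak* Pareto optimality, both of which hold once a single objective is minimised. Quinton and Rey (2024) prove convergence to the Pareto front itself for finitely many smooth convex objectives, with a step size that depends on their number.

**Scalarisation and grids.** If $\xi$ minimises the average of $K$ objectives to accuracy $\varepsilon/K$, no objective can be lowered by more than $\varepsilon$ without raising another. For convex risks, a cutting-plane method achieves this in $O(q\log(K/\varepsilon))$ queries. Regularity in $\lambda$ allows finite-grid guarantees to be transferred to a continuum, as in Liu et al. (2026). Such bounds deteriorate as the family becomes richer, and minimising an average can harm individual operators.

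**Aligned objectives.** Kretzu et al. (2025) bound the largest suboptimality at rates independent of the number of objectives. They assume an exact or approximate common minimiser, and their algorithms use the optimal values. We assume neither. Theorem 4.2 shows that their dimension-free conclusion fails once objectives conflict.

**Centres and bargaining.** Several of our tools are classical. Lemma A.1 is a functional form of the Minkowski–Radon centroid inequality. Repeatedly centring a level set is the method of centres (Huard, 1967), and damping the levels follows Boyd and El Ghaoui (1993). Our cuts are shallow versions of those of Levin (1965) and Newman (1965). Comparing each party's gain with their ideal gain goes back to Raiffa (1953) and Kalai and Smorodinsky (1975). Our lower bound starts from the smoothed resisting oracle of Guzmán and Nemirovski (2015).

To our knowledge, no earlier rate to full Pareto optimality for conflicting objectives is independent of the size and regularity of the family.

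## 3 Fair C-Pareto Improvement

### 3.1 Attainable Gains and Safe Steps

We measure the distance from optimality separately for each operator, in the spirit of the efficiency test of Benson (1978).

**Definition 3.1 (Attainable gain).** The attainable gain of operator $\lambda$ at $\xi$ is

$$\Gamma_\lambda(\xi)=\max\{F_\lambda(\xi)-F_\lambda(z): z\in\Xi,\ z\succeq\xi\}.$$

A parameter is C-Pareto optimal exactly when all attainable gains vanish. If one parameter is Bayes optimal for every $\lambda$, then $\sup_\lambda\Gamma_\lambda$ is the maximum regret used in the experiments of Singh et al. (2024).

For non-convex risks, the learner works with local upper bounds.

**Definition 3.2 (Safe set and safe gain).** For each $\xi$ and $\lambda$, let $U_\lambda(\cdot;\xi)\ge F_\lambda$ be continuous and convex on $\Xi$, with $U_\lambda(\xi;\xi)=F_\lambda(\xi)$. Define

$$S(\xi)=\{z\in\Xi: U_\lambda(z;\xi)\le F_\lambda(\xi)\text{ for all }\lambda\},\qquad \gamma_\lambda(\xi)=\max_{z\in S(\xi)}\{F_\lambda(\xi)-U_\lambda(z;\xi)\}.$$

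Three choices of $U_\lambda$ cover the cases of interest.

- **Convex risks.** Take $U_\lambda=F_\lambda$. Then $\gamma_\lambda=\Gamma_\lambda$.
- **The setting of IRO.** If the gradients share a non-decreasing modulus of continuity $\omega$, take
$$U_\lambda(z;\xi)=F_\lambda(\xi)+\langle\nabla F_\lambda(\xi),z-\xi\rangle+\int_0^{\|z-\xi\|}\omega(r)\,dr .$$
At an interior point with $v\ne0$, inequality (1) shows that short IRO steps are safe and that $\inf_\lambda\gamma_\lambda(\xi)>0$.
- **CVaR with ties.** CVaR can be non-differentiable where two domain risks coincide. If the gradients of the domain risks share a modulus $\omega$, take
$$U_\lambda(z;\xi)=\rho_\lambda\big[\boldsymbol{\mathcal R}(\xi,\lambda)+\nabla_\xi\boldsymbol{\mathcal R}(\xi,\lambda)(z-\xi)\big]+\int_0^{\|z-\xi\|}\omega(r)\,dr .$$
This is valid because CVaR is convex, monotone and translation equivariant.

### 3.2 The Centroid Update

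The safe set is non-empty, compact and convex. Its *centroid* is the mean of the uniform distribution on it, taken within its affine hull. The following is our main result.

**Theorem 3.3 (Fair C-Pareto improvement).** Let $\xi_0\in\Xi$, and let $\xi_{t+1}$ be the centroid of $S(\xi_t)$. Then, for every $t$ and every $\lambda\in\Lambda$,

$$F_\lambda(\xi_t)-F_\lambda(\xi_{t+1})\ \ge\ \frac{\gamma_\lambda(\xi_t)}{q+1}. \tag{2}$$

Moreover:

**(a)** The update harms no operator, and it is a C-Pareto improvement whenever some safe gain is positive. For every $\lambda$ and $N\ge1$,

$$\min_{t<N}\gamma_\lambda(\xi_t)\le\frac{q+1}{N}\Big(F_\lambda(\xi_0)-\min_\Xi F_\lambda\Big).$$

**(b)** Suppose the risks are convex and $U_\lambda=F_\lambda$. The update is a C-Pareto improvement if and only if $\xi_t$ is not C-Pareto optimal. There is a C-Pareto optimal $\xi_\infty$ such that, for all $t$ and $\lambda$,

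$$0\le F_\lambda(\xi_t)-F_\lambda(\xi_\infty)\le\Gamma_\lambda(\xi_t)\le\Big(\frac q{q+1}\Big)^t\,\Gamma_\lambda(\xi_0).$$

**(c)** For every $q$, no update rule satisfies (2) with a larger constant than $1/(q+1)$, even for convex risks with $U_\lambda=F_\lambda$.

Part (a) yields a C-Pareto improvement wherever the theorem of Singh et al. does, and it also covers CVaR at ties. Part (b) continues to make progress at stationary points that are not optimal. In part (b) the update depends only on the relation $\succeq$, so it is unchanged by rescaling or duplicating objectives. In this precise sense the learner adds no preference of their own.

The usual descent guarantee can be kept as well. Suppose a safe step $z$, such as the IRO step, lowers every $U_\lambda$ by at least $\sigma$. The proof of (2) bounds $U_\lambda$ at the centroid, so by convexity the midpoint of $z$ and the centroid gives operator $\lambda$ at least $\sigma/2+\gamma_\lambda/(2q+2)$.

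### 3.3 Improvements with Bounded Trade-offs

A C-Pareto optimal model can still be fragile: a tiny concession by some operators might buy a large gain for another. For finitely many objectives, proper efficiency excludes this (Geoffrion, 1968). A relaxed centroid update shows that it can also be excluded for a continuum. Write $u_\lambda(z)=F_\lambda(\xi_0)-F_\lambda(z)$ for the gain over the starting model.

**Theorem 3.4.** Suppose the risks are convex and equicontinuous on $\Xi$, and that $\inf_\lambda u_\lambda(\xi^+)>0$ for some $\xi^+\in\Xi$. Then there is $\xi^*\in\Xi$ with $u_\lambda(\xi^*)\ge\Gamma_\lambda(\xi_0)/(q+1)$ for all $\lambda$ such that, for all $z\in\Xi$ and $r\ge0$,

$$u_\lambda(z)\ge(1-r)\,u_\lambda(\xi^*)\ \text{ for all }\lambda\quad\Longrightarrow\quad u_\lambda(z)\le(1+qr)\,u_\lambda(\xi^*)\ \text{ for all }\lambda. \tag{3}$$

The constant $q$ in (3) cannot be reduced.

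Taking $r=0$ shows that $\xi^*$ is C-Pareto optimal. For $K$ operators, the bargaining solution of Nash (1950) satisfies (3) with $K-1$ in place of $q$. Theorem 3.4 replaces the number of operators by the number of parameters. It is an existence result, and the algorithm below does not use it.

## 4 Fair Risk Optimisation

The centroid update in Theorem 3.3(b) needs the whole set $\{z:z\succeq\xi\}$. We now restrict the learner to local information. A *query* at $\xi$ returns $F_\lambda(\xi)$ and a subgradient $g_\lambda$ for every $\lambda$. One exact IRO step likewise uses the gradients for all $\lambda$.

### 4.1 First-Order Algorithm and Its Guarantee

The learner promises each operator a ceiling $b_\lambda$ on their risk, and maintains a convex body $P$ containing

$$C(b)=\{z\in\Xi:F_\lambda(z)\le b_\lambda\text{ for all }\lambda\}.$$

Call $c\in P$ *central* if every closed half-space containing $c$ contains at least a third of the volume of $P$. The centroid is central, since every such half-space contains at least a $1/e$ fraction (Grünbaum, 1960).

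The learner proposes a central point. An operator objects if the proposal offers them too little compared with what they might still obtain in $P$. Each objection removes a constant fraction of $P$. If nobody objects, every operator makes progress.

> **Algorithm 1: Fair Risk Optimisation**
>
> **Input:** $\xi_0\in\Xi$, a tolerance $\delta\ge0$, and a number of updates $N$.
>
> Set $P=\Xi$, $\xi=\xi_0$, and $b_\lambda=F_\lambda(\xi_0)+\delta$. Repeat the following until $N$ updates have been made.
>
> 1. Query a central point $c$ of $P$, and set $o_\lambda=\max_{z\in P}\langle g_\lambda,c-z\rangle$.
> 2. **Cut.** If some $\lambda$ has $b_\lambda-F_\lambda(c)<o_\lambda/(4q)$, choose one such $\lambda$ and replace $P$ by $\{z\in P:F_\lambda(c)+\langle g_\lambda,z-c\rangle\le b_\lambda\}$.
> 3. **Update.** Otherwise, set $\xi\leftarrow(\xi+c)/2$ and $b_\lambda\leftarrow(b_\lambda+F_\lambda(c))/2$ for all $\lambda$.

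Let $\xi_k$ and $b^k$ be the parameter and ceilings after $k$ updates. Put

$$W^k_\lambda=b^k_\lambda-\min_{C(b^k)}F_\lambda,\qquad V=\ln\frac{\operatorname{vol}\Xi}{\operatorname{vol}C(b^0)}.$$

When $\delta=0$, we have $W^0_\lambda=\Gamma_\lambda(\xi_0)$.

**Theorem 4.1.** Suppose the risks are convex and $V<\infty$. Algorithm 1 stops after at most $(5q+1)N+7V$ queries. For every $\lambda\in\Lambda$,

$$F_\lambda(\xi_N)\le b^N_\lambda\le\dots\le b^0_\lambda,\qquad \Gamma_\lambda(\xi_N)\le\Big(1-\frac1{8q+2}\Big)^N W^0_\lambda .$$

If each $F_\lambda$ varies by at most $\Delta$ on $\Xi$, and some $\xi^+\in\Xi$ satisfies $F_\lambda(\xi^+)\le b^0_\lambda-\sigma$ for all $\lambda$ with $0<\sigma\le\Delta$, then $V\le q\ln(\Delta/\sigma)$.

Suppose that some step from $\xi_0$ improves everyone by $\sigma$, as a short IRO step does when $v\ne0$. With $\delta=0$ and $\varepsilon\le1/2$, the algorithm uses

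$$O\big(q^2\log(1/\varepsilon)+q\log(\Delta/\sigma)\big)$$

queries to return an exact C-Pareto improvement on $\xi_0$ with $\Gamma_\lambda(\xi_N)\le\varepsilon\,\Gamma_\lambda(\xi_0)$ for all $\lambda$. It needs to know neither $\sigma$, nor $\Delta$, nor any optimal risk. From a stationary start, one can take any $\delta\in(0,\Delta]$. Then $\sigma=\delta$ is admissible, and nobody loses more than $\delta$.

The ceilings decrease at every update, although the risks $F_\lambda(\xi_k)$ beneath them need not. For $\delta=0$, the ceilings are the expected risks of a random choice among $\xi_0$ and the accepted proposals.

### 4.2 The Cost of Dimension-Free Guarantees

Minimising one nonsmooth convex function on a cube already takes $\Omega(q\log(1/\varepsilon))$ queries for deterministic methods (Nemirovski and Yudin, 1983). Theorem 4.1 is therefore optimal in $\varepsilon$, and within a factor of order $q$ of optimal overall.

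For smooth objectives one might hope to remove the dimension entirely, as is possible for weak Pareto optimality and for aligned objectives. The next theorem rules this out.

**Theorem 4.2.** Let $\Xi$ be a Euclidean ball of radius $D$ in $\mathbb R^q$, where $q\ge K+2T+2$. Consider any deterministic algorithm that makes $T$ queries in $\mathR^q$ and returns $\hat\xi\in\Xi$. There are $K$ convex objectives on $\mathbb R^q$ with $L$-Lipschitz gradients such that

$$\max_{j\le K}\Gamma_j(\hat\xi)\ \ge\ \frac{LD^2}{600^2}\,\min\Big\{1,\frac K{(T+1)^2}\Big\}.$$

Conversely, $\max_j\Gamma_j(\hat\xi)\le2KLD^2/(T+1)^2$ is achievable in every dimension.

The upper bound is the classical one obtained by averaging. The lower bound is new, and matches it whenever $K\le(T+1)^2$. Thus, for $\varepsilon<LD^2/600^2$, the dimension-free complexity of making all attainable gains at most $\varepsilon$ is $\Theta(\sqrt{KLD^2/\varepsilon})$, even though every query reveals all $K$ gradients. The same construction settles one-parameter families.

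**Corollary 4.3.** Let $\Lambda=[0,1]$, and let $\Xi$ be a ball of radius $D$. Consider convex objectives on $\mathbb R^q$ with $L$-Lipschitz gradients and $|F_\lambda-F_{\lambda'}|\le B|\lambda-\lambda'|$ on $\Xi$. If $LD^2/T^2\le B\le LD^2T^2$, the best dimension-free bound on $\sup_\lambda\Gamma_\lambda$ achievable with $T$ deterministic queries is $\Theta(\sqrt{BLD^2}/T)$.

## 5 Examples

Take $\Xi=[-3,3]^2$, $\Lambda=[0,1]$, and

$$F_\lambda(x,y)=\tfrac12\big[(1-\lambda)x^2+\lambda y^2\big].$$

The gradients are $1$-Lipschitz, and the origin is the only C-Pareto optimal point. For $x,y>0$, the IRO direction is $v=\frac{xy}{x^2+y^2}(y,x)$.

**IRO can stall.** An IRO step with $\eta\in(0,1]$ keeps both coordinates positive and multiplies $y-x$ by $1+\eta xy/(x^2+y^2)$. Starting from $(1,2)$, every iterate therefore has $y>1$. Every step is a C-Pareto improvement, yet $\Gamma_1>1/2$ forever.

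**The centroid update does not.** With $U_\lambda=F_\lambda$, the safe set at $(1,2)$ is $[-1,1]\times[-2,2]$, so one update reaches the origin. The same happens from $(0,1)$, where $v=0$ and the safe set is $\{0\}\times[-1,1]$.

**IRO guarantees no positive share.** Now use only the quadratic upper bounds, with $\omega(r)=r$. At $(s,1)$ with $0<s<1$, the step $(-s,-s)$ is safe, so $\gamma_1\ge s-s^2$. An IRO step with $\eta\le1$ gives operator $1$ at most $s^2$, a share that tends to zero with $s$. The centroid update gives at least a third.

## 6 Conclusion

We strengthened the C-Pareto improvement theorem from a step that helps someone to a step that gives everyone an optimal share. For convex risks this leads to C-Pareto optimality at a linear rate, for any family of conflicting operators. We also determined the optimal deterministic rates when no dependence on the dimension is allowed.

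Three limitations remain. First, the global guarantees need convexity; otherwise we control only safe gains. Second, Theorem 4.1 counts queries and does not charge for computing central points or searching $\Lambda$ for an objection. Third, we do not know whether its factor $q^2$ is necessary. When the objectives have a small cover and only an absolute bound on the gains is wanted, the classical $O(q\log(K/\varepsilon))$ bound is smaller. Closing this gap, and extending Theorem 4.2 to randomised methods, are open problems.

## Appendix A: Proofs

### A.1 Proof of Theorem 3.3

**Lemma A.1.** Let $S\subset\mathbb R^q$ be non-empty, compact and convex, with centroid $c$. If $u:S\to[0,\infty)$ is continuous and concave, then $u(c)\ge\max_Su/(q+1)$.

*Proof.* Let $k=\dim S$. The case $k=0$ is immediate. Otherwise let $z$ maximise $u$, and let $Z$ be uniform on $S$. For $\theta\in[0,1]$, concavity and non-negativity give $u\ge\theta u(z)$ on $\theta z+(1-\theta)S$. This subset of $S$ has probability $(1-\theta)^k$. By Jensen's inequality,

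$$u(c)\ge\mathbb E\,u(Z)\ge u(z)\int_0^1(1-\theta)^k\,d\theta=\frac{u(z)}{k+1}.\qquad\square$$

Apply the lemma on $S(\xi_t)$ to $u(z)=F_\lambda(\xi_t)-U_\lambda(z;\xi_t)$. Since $F_\lambda\le U_\lambda$, we obtain (2). Part (a) follows from $\gamma_\lambda\ge0$ and by summing (2) over $t<N$.

For (b), write $S_t=S(\xi_t)=\{z:z\succeq\xi_t\}$. The first assertion follows from (2) with $\gamma_\lambda=\Gamma_\lambda$. Since $S_{t+1}\subseteq S_t$,

$$\Gamma_\lambda(\xi_{t+1})\le F_\lambda(\xi_{t+1})-\min_{S_t}F_\lambda\le\frac q{q+1}\,\Gamma_\lambda(\xi_t).$$

The nested compact sets $S_t$ have a common point $\xi_\infty$. Membership in $S_t$ gives $0\le F_\lambda(\xi_t)-F_\lambda(\xi_\infty)\le\Gamma_\lambda(\xi_t)$. It also gives $\Gamma_\lambda(\xi_\infty)\le\Gamma_\lambda(\xi_t)$, which tends to zero. Hence $\xi_\infty$ is C-Pareto optimal.

For (c), put $s(z)=\sum_iz_i$, $\Xi=\{z\ge0:s(z)\le1\}$ and $\xi_0=0$. For $M>0$, take

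$$F_i(z)=-z_i\quad(1\le i\le q),\qquad F_0(z)=-\min\{1-s(z),\,Ms(z)\}.$$

Every $z\in\Xi$ satisfies $z\succeq0$. Thus $\Gamma_i(0)=1$ for $i\ge1$, and $\Gamma_0(0)=M/(M+1)$. A point giving everyone a fraction $\theta$ of these gains has $s(z)\ge q\theta$ and $1-s(z)\ge\theta M/(M+1)$. Therefore

$$\theta\le\Big(q+\frac M{M+1}\Big)^{-1},$$

which tends to $1/(q+1)$ as $M\to\infty$. $\square$

### A.2 Proof of Theorem 3.4

**(1) A fixed point.** Let $\sigma=\inf_\lambda u_\lambda(\xi^+)$. For $\delta\in(0,1)$, define

$$\psi(z,\xi)=\inf_\lambda\{u_\lambda(z)-(1-\delta)u_\lambda(\xi)\},\qquad S_\delta(\xi)=\{z\in\Xi:\psi(z,\xi)\ge0\}.$$

The functions $u_\lambda$ are uniformly equicontinuous on the convex compact set $\Xi$ and vanish at $\xi_0$. Hence $\psi$ is finite and jointly continuous. It is concave in $z$, and

$$\psi\big((1-\delta)\xi+\delta\xi^+,\,\xi\big)\ge\delta\sigma>0.$$

So $S_\delta(\xi)$ is a convex body, and the zeros of $\psi(\cdot,\xi)$ lie on its boundary, which is a null set. If $\xi^{(n)}\to\xi$, the indicators of $S_\delta(\xi^{(n)})$ therefore converge almost everywhere to that of $S_\delta(\xi)$. By dominated convergence, the centroid of $S_\delta(\xi)$ is continuous in $\xi$. Brouwer's theorem gives a point $\xi_\delta$ equal to the centroid of $S_\delta(\xi_\delta)$.

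**(2) Trade-offs at the fixed point.** Apply Lemma A.1 to $u_\lambda-(1-\delta)u_\lambda(\xi_\delta)$, whose value at the centroid is $\delta u_\lambda(\xi_\delta)$. This gives

$$u_\lambda(z')\le(1+q\delta)\,u_\lambda(\xi_\delta)\qquad\text{for all }z'\in S_\delta(\xi_\delta). \tag{4}$$

Let $r\ge\delta$, and suppose $u_\lambda(z)\ge(1-r)u_\lambda(\xi_\delta)$ for all $\lambda$. For $z'=\xi_\delta+(\delta/r)(z-\xi_\delta)$, concavity gives

$$u_\lambda(z')\ge u_\lambda(\xi_\delta)+\frac\delta r\big(u_\lambda(z)-u_\lambda(\xi_\delta)\big)\ge(1-\delta)\,u_\lambda(\xi_\delta).$$

Thus $z'\in S_\delta(\xi_\delta)$. Combining the first inequality with (4) yields $u_\lambda(z)\le(1+qr)u_\lambda(\xi_\delta)$. So $\xi_\delta$ satisfies (3) for all $r\ge\delta$. The case $r=1$ gives

$$u_\lambda(\xi_\delta)\ge\frac{\Gamma_\lambda(\xi_0)}{q+1}\ge\frac\sigma{q+1}. \tag{5}$$

**(3) The limit.** Let $\xi_\delta\to\xi^*$ along a sequence $\delta\to0$. Then (5) holds for $\xi^*$, and $u_\lambda(\xi_\delta)\to u_\lambda(\xi^*)$ uniformly in $\lambda$. Suppose $z$ and $r$ satisfy the premise of (3), and fix $r'>r$. Then

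$$u_\lambda(z)-(1-r')u_\lambda(\xi^*)\ge\frac{(r'-r)\sigma}{q+1}\qquad\text{for all }\lambda.$$

For small $\delta$ in the sequence, step (2) therefore applies with $r'$ and gives $u_\lambda(z)\le(1+qr')u_\lambda(\xi_\delta)$. Letting $\delta\to0$ and then $r'\downarrow r$ proves (3).

Finally, (3) with a constant $q'<q$ would, at $r=1$, give every operator a share $1/(q'+1)$. This contradicts the examples in A.1, which satisfy the present hypotheses. $\square$

### A.3 Proof of Theorem 4.1

**(1) Invariants.** We claim that, throughout the algorithm, $C(b)\subseteq P$ and $\xi\in C(b)$, and that

$$\operatorname{vol}C(b^k)\ge2^{-qk}\operatorname{vol}C(b^0). \tag{6}$$

These statements hold initially. A cut preserves them by the subgradient inequality.

At an update, $o_\lambda\ge0$ because $c\in P$, so $F_\lambda(c)\le b_\lambda$ for all $\lambda$. The new ceilings $b'$ thus satisfy $b'\le b$. By convexity,

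$$\tfrac12\big(c+C(b)\big)\subseteq C(b')\subseteq C(b).$$

This preserves all three statements. In particular, $P$ always has positive volume.

**(2) An update helps everyone.** Consider the update from $b^k$ to $b^{k+1}$. For $z\in C(b^k)\subseteq P$,

$$F_\lambda(c)-F_\lambda(z)\le\langle g_\lambda,c-z\rangle\le o_\lambda\le4q\big(b^k_\lambda-F_\lambda(c)\big).$$

Hence $W^k_\lambda\le(4q+1)(b^k_\lambda-F_\lambda(c))$. Since $C(b^{k+1})\subseteq C(b^k)$,

$$W^{k+1}_\lambda\le W^k_\lambda-\tfrac12\big(b^k_\lambda-F_\lambda(c)\big)\le\Big(1-\frac1{8q+2}\Big)W^k_\lambda.$$

Every $z\succeq\xi_N$ lies in $C(b^N)$, so $\Gamma_\lambda(\xi_N)\le W^N_\lambda$. This proves the rate.

**(3) A cut removes volume.** Suppose operator $\lambda$ causes a cut from $P$ to $P'$. We have $g_\lambda\neq0$: otherwise $F_\lambda(c)>b_\lambda$ and $P'$ would be empty, contradicting step (1).

Let $z^*\in P$ attain $o_\lambda$. Every $z\in P'$ satisfies $\langle g_\lambda,z-c\rangle<o_\lambda/(4q)$. The map $z\mapsto(4qz+z^*)/(4q+1)$ therefore sends $P'$ into

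$$\{z\in P:\langle g_\lambda,z-c\rangle<0\}.$$

Since $c$ is central, this set has at most two thirds of the volume of $P$. Thus

$$\operatorname{vol}P'\le\frac23\Big(1+\frac1{4q}\Big)^q\operatorname{vol}P\le\frac23e^{1/4}\operatorname{vol}P\le e^{-1/7}\operatorname{vol}P.$$

**(4) Counting queries.** After $R$ cuts and at most $N$ updates, (6) gives

$$2^{-qN}\operatorname{vol}C(b^0)\le e^{-R/7}\operatorname{vol}\Xi.$$

So $R\le7(qN\ln2+V)\le5qN+7V$. Given the initial risks $F_\lambda(\xi_0)$, each cut and each update costs one query, which proves the stated count.

For the last assertion, convexity gives $F_\lambda\le F_\lambda(\xi^+)+\sigma\le b^0_\lambda$ on $(1-\sigma/\Delta)\xi^++(\sigma/\Delta)\Xi$. This set has volume $(\sigma/\Delta)^q\operatorname{vol}\Xi$. $\square$

### A.4 Proof of Theorem 4.2

For the upper bound, apply accelerated projected gradient descent to the average objective, starting at the centre of $\Xi$. After $T$ queries its error is at most $2LD^2/(T+1)^2$ (Beck and Teboulle, 2009). If $z\succeq\hat\xi$, the $K$ numbers $F_j(\hat\xi)-F_j(z)$ are non-negative, and their average is at most this error. Each is therefore at most $K$ times the error.

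For the lower bound, rescale so that $L=1$ and $\Xi$ is the ball of radius $600$ about the origin. Append the output as a final query, and from now on let $T$ count this query too. It suffices to prove the following.

**Proposition A.2.** Let $0<\mu\le1$, $\mu T^2\le K$ and $q\ge K+2T$. Write $\xi=(x,y)\in\mathbb R^K\times\mathbb R^{q-K}$. For every deterministic algorithm, there is a convex $G$ with $1$-Lipschitz gradient such that the objectives

$$F_j(x,y)=G(x,y)-\mu\langle e_j,x\rangle,\qquad 1\le j\le K,$$

satisfy $\max_j\Gamma_j(\xi_T)\ge\mu$.

We build $G$ from affine pieces lying slightly above the tangent planes of $\frac\mu2\|x\|^2$. Their excess height shrinks only near places that the algorithm queries repeatedly. We then show that some coordinate of $x$ can still be increased at no cost to any objective.

#### A.4.1 Useful results

We use three standard facts about finite convex functions on $\mathbb R^q$.

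- The Moreau envelope $G(\xi)=\min_p\{\phi(p)+\frac12\|p-\xi\|^2\}$ is convex and has a $1$-Lipschitz gradient. The minimiser $p$, called the proximal point, is characterised by $\xi-p\in\partial\phi(p)$, and $\nabla G(\xi)=\xi-p$.
- The subdifferential of a finite maximum is the convex hull of the subdifferentials of the active functions.
- Every subgradient of a finite-valued supremum of affine functions lies in the closed convex hull of their gradients.

Put $m=\mu T$. Given a sequence $a_1,a_2,\ldots\in\mathbb R^K$, assign to each $c\in\mathbb R^K$ a counter $n_t(c)$ and a height $H_t(c)$ by

$$n_1(c)=1,\qquad H_t(c)=\frac1{m\,n_t(c)},\qquad n_{t+1}(c)=n_t(c)+\mathbf 1\{\|c-a_t\|^2\le8H_t(c)\}.$$

Heights do not increase with $t$, and they lie in $[1/(mT),1/m]$ for $t\le T$. Write $\tau_t=H_t(a_t)$.

**Lemma A.3.**

(i) If $\|c-a\|^2\le2H_t(c)$, then $H_t(c)\le5H_t(a)$.

(ii) There is a set $I_t\subseteq\{1,\dots,t\}$ with $|I_t|\ge1/(2m\tau_t)$ and $\|a_s-a_t\|^2\le16\tau_t$ for all $s\in I_t$.

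*Proof.* (i) Let $n=n_t(c)$. Suppose the counter of $a$ rises from $k$ to $k+1$ in a round $s<t$, where $k\ge4n$. Then $\|a-a_s\|^2\le8/(mk)\le2H_t(c)$. By the triangle inequality,

$$\|c-a_s\|^2\le8H_t(c)\le8H_s(c),$$

so the counter of $c$ also rises in round $s$. There are at most $n-1$ such rounds. Hence $n_t(a)\le5n$.

(ii) Let $n=n_t(a_t)$. During rounds $1,\dots,t$, the counter of the point $a_t$ rises from $k$ to $k+1$ once for each $k=1,\dots,n$, the last time in round $t$. Let $I_t$ consist of the rounds with $k\ge n/2$. There are at least $n/2$ of them, and each satisfies $\|a_s-a_t\|^2\le8/(mk)\le16\tau_t$. $\square$

#### A.4.2 Proof of Proposition A.2

**(1) Answering a query.** Put $\beta=\sqrt{T/20}$. Suppose the points $a_s$ and affine functions $\ell_s$ have been defined for $s<t$. On receiving $\xi_t=(x_t,y_t)$, choose a unit vector $\zeta_t\in\mathbb R^{q-K}$ orthogonal to $y_1,\dots,y_t$ and to $\zeta_1,\dots,\zeta_{t-1}$. Define

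$$A_{t,c}(x,y)=\mu\Big[\langle c,x\rangle-\tfrac12\|c\|^2+H_t(c)\big(1+\beta\langle\zeta_t,y\rangle\big)\Big],\qquad \psi_t=\sup_{c\in\mathbb R^K}A_{t,c}.$$

The function $\psi_t$ is finite and convex. Let $p_t=(a_t,a'_t)$ be the proximal point of $\max\{\ell_1,\dots,\ell_{t-1},\psi_t\}$ at $\xi_t$.

By the optimality condition, we can choose an affine $\ell_t\le\psi_t$ with $\ell_t(p_t)=\psi_t(p_t)$ such that

$$\xi_t-p_t=\sum_{s\le t}\pi_s\nabla\ell_s, \tag{7}$$

where $\pi$ is a probability vector supported on the functions that are maximal at $p_t$. If $\psi_t$ is inactive, we take any supporting $\ell_t$ and $\pi_t=0$. By (7), $p_t$ is also the proximal point of $\phi_t=\max_{s\le t}\ell_s$. We answer the query as if $G$ were the Moreau envelope of $\phi_t$.

**(2) Locating the new piece.** The gradient of $\ell_t$ has the form $(\mu c_t,\ \mu\beta\bar H_t\zeta_t)$ with $0<\bar H_t\le1/m$. Taking the $\zeta_t$-component of (7) gives

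$$\theta_t:=-\beta\langle\zeta_t,a'_t\rangle=\frac{\pi_tm\bar H_t}{20}\in\Big[0,\frac1{20}\Big].$$

Consequently,

$$\psi_t(p_t)=\mu\Big(\tfrac12\|a_t\|^2+\eta_t\Big),\qquad \eta_t:=\sup_c\Big\{(1-\theta_t)H_t(c)-\tfrac12\|c-a_t\|^2\Big\}.$$

Taking $c=a_t$ shows that $\eta_t>\tau_t/2$.

Call $c$ *relevant* if $H_t(c)-\frac12\|c-a_t\|^2>\tau_t/2$. By Lemma A.3(i), every relevant $c$ satisfies

$$\tau_t/2\le H_t(c)\le5\tau_t,\qquad \|c-a_t\|^2\le2H_t(c)\le10\tau_t. \tag{8}$$

The supremum of the remaining $A_{t,c}$ is finite and convex, hence continuous, and it is strictly below $\psi_t$ at $p_t$. So near $p_t$ the function $\psi_t$ equals the supremum over relevant $c$. Its subgradients at $p_t$ lie in the closed convex hull of the corresponding gradients. With (8), this gives

$$\|c_t-a_t\|^2\le10\tau_t,\qquad \tau_t/2\le\bar H_t\le5\tau_t,\qquad \eta_t\le5\tau_t. \tag{9}$$

Expanding $\ell_t$ about $p_t$ and using (9), we obtain

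$$\begin{aligned}\ell_t(x,y)&=\mu\Big[\langle c_t,x\rangle-\tfrac12\|c_t\|^2+\tfrac12\|c_t-a_t\|^2+\eta_t+\theta_t\bar H_t+\beta\bar H_t\langle\zeta_t,y\rangle\Big]\\ &\le\mu\Big[\langle c_t,x\rangle-\tfrac12\|c_t\|^2+11\tau_t+\beta\bar H_t\langle\zeta_t,y\rangle\Big].\end{aligned} \tag{10}$$

**(3) Later pieces do not change earlier answers.** Let $r>t$. By (7), $a'_t\in y_t+\operatorname{span}(\zeta_1,\dots,\zeta_t)$, so $\langle\zeta_r,a'_t\rangle=0$. Thus

$$A_{r,c}(p_t)=\mu\Big[\tfrac12\|a_t\|^2+H_r(c)-\tfrac12\|c-a_t\|^2\Big].$$

If $c$ is not relevant in round $t$, this is below $\psi_t(p_t)$, because $H_r\le H_t$ and $\eta_t>\tau_t/2$.

If $c$ is relevant, its counter rises in round $t$ by (8). Using $n/(n+1)\le1-1/(2n)$, we get

$$H_r(c)\le H_t(c)\Big(1-\frac{mH_t(c)}2\Big)\le(1-\theta_t)H_t(c),$$

since $mH_t(c)/2\ge m\tau_t/4\ge m\bar H_t/20\ge\theta_t$. So again $A_{r,c}(p_t)\le\psi_t(p_t)$.

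It follows that $\ell_r(p_t)\le\psi_r(p_t)\le\ell_t(p_t)$. Hence $\phi_T\ge\phi_t$, with equality at $p_t$, and $p_t$ is the proximal point of $\phi_T$ at $\xi_t$. Define $G$ as the Moreau envelope of $\phi_T$. All the answers are correct for this $G$, so the algorithm run on it makes exactly the queries $\xi_1,\dots,\xi_T$.

**(4) Reducing to one free coordinate.** Since $\phi_T(p_T)\ge\frac\mu2\|a_T\|^2$,

$$G(\xi_T)\ge\tfrac\mu2\|a_T\|^2+\tfrac12\|x_T-a_T\|^2\ge\frac{\mu\|x_T\|^2}{2(1+\mu)}.$$

Let $w$ be the projection of $x_T/(1+\mu)$ onto the probability simplex in $\mathbb R^K$. Projection does not increase the distance to any vertex $e_j$, so

$$F_j(\xi_T)\ge\mu(1+\mu)\Big(\tfrac12\|w\|^2-w_j\Big)\qquad\text{for all }j. \tag{11}$$

In step (5) we find an index $i$ and a vector $y^*$ with

$$\|y^*\|\le560,\qquad \phi_T(w+e_i,y^*)\le\tfrac\mu2\|w\|^2. \tag{12}$$

Given these, the point $z=((1+\mu)w+e_i,\ y^*)$ has norm at most $563$, so it lies in $\Xi$. Using $p=(w+e_i,y^*)$ in the definition of $G$ gives $G(z)\le\frac12\mu(1+\mu)\|w\|^2$. By (11),

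$$F_j(z)\le F_j(\xi_T)-\mu\,\mathbf 1\{j=i\}\qquad\text{for all }j.$$

Hence $\Gamma_i(\xi_T)\ge\mu$, as required.

**(5) Finding the coordinate.** For each $i$, define

$$\Omega_i=\sum_{s\le T}\Big(a_{s,i}-\tfrac14\|a_s-w\|^2\Big)_+ .$$

For $\alpha>0$ and real $u$ we have $(u-\alpha)_+\le u^2/(4\alpha)$. If $a_s\ne w$, the $s$-th summand is therefore at most $w_i+(a_{s,i}-w_i)^2/\|a_s-w\|^2$. If $a_s=w$, it equals $w_i$. Thus $\sum_i\Omega_i\le2T$.

For $s\in I_t$, Lemma A.3(ii) and (9) give $\|c_t-a_s\|^2\le52\tau_t$, and hence

$$\tfrac14\|a_s-w\|^2\le\tfrac12\|c_t-w\|^2+26\tau_t.$$

Let $d_t=c_t-|I_t|^{-1}\sum_{s\in I_t}a_s$, so that $\|d_t\|^2\le52\tau_t$. Averaging over $s\in I_t$ and using $|I_t|^{-1}\le2m\tau_t$, we find

$$c_{t,i}-\tfrac12\|c_t-w\|^2\le d_{t,i}+26\tau_t+2m\tau_t\Omega_i. \tag{13}$$

Now draw $i$ uniformly from $\{1,\dots,K\}$. Since $K\ge mT$ and $\tau_t\ge1/(mT)$,

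$$\mathbb E[2m\Omega_i]\le4,\qquad \mathbb E\sum_{t\le T}\frac{d_{t,i}^2}{\tau_t^2}\le\frac{52mT^2}K\le52T.$$

By Markov's inequality and a union bound, some $i$ satisfies both $2m\Omega_i\le12$ and $\sum_td_{t,i}^2/\tau_t^2\le156T$. Fix this $i$ and set

$$y^*=-\frac2\beta\sum_{t\le T}\Big(49+\frac{|d_{t,i}|}{\tau_t}\Big)\zeta_t .$$

The $\zeta_t$ are orthonormal, so $\|y^*\|\le2\sqrt{20}\,(49+\sqrt{156})<560$.

By (10), (13) and $\bar H_t\ge\tau_t/2$, for every $t$,

$$\ell_t(w+e_i,y^*)\le\mu\Big[\tfrac12\|w\|^2+49\tau_t+d_{t,i}+\beta\bar H_t\langle\zeta_t,y^*\rangle\Big]\le\tfrac\mu2\|w\|^2 .$$

This proves (12) and the proposition. Theorem 4.2 follows by taking $\mu=\min\{1,K/T^2\}$, undoing the rescaling, and removing the appended query. $\square$

### A.5 Proof of Corollary 4.3

**Upper bound.** Put $K=\lceil T\sqrt{B/(LD^2)}\rceil$. The assumption $B\ge LD^2/T^2$ gives $K\le2T\sqrt{B/(LD^2)}$. Apply the upper bound of Theorem 4.2 to the objectives at $\lambda=1/K,2/K,\dots,1$.

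If $z\succeq\hat\xi$, the gain $F_\lambda(\hat\xi)-F_\lambda(z)$ is at most $2KLD^2/T^2$ at each of these levels. It is also $2B$-Lipschitz in $\lambda$. Hence

$$\sup_\lambda\Gamma_\lambda(\hat\xi)\le\frac{2KLD^2}{T^2}+\frac{2B}K\le\frac{6\sqrt{BLD^2}}T.$$

**Lower bound.** Rescale to $L=1$ and $D=600$, rescaling $B$ accordingly. Put

$$\alpha=\sqrt{B/850},\qquad K=\lceil\alpha(T+1)\rceil,\qquad \mu=\min\{1,\alpha/(T+1)\}.$$

Then $\mu(T+1)^2\le K$, so Proposition A.2 applies with $T+1$ queries. Place its objectives at equally spaced points of $[0,1]$, including the endpoints, and interpolate linearly. If $K=1$, use a constant family. This preserves convexity, smoothness, the relation $\succeq$, and the information in each query.

On $\Xi$, neighbouring objectives differ by at most $600\sqrt2\,\mu\le850\mu$. The family is therefore Lipschitz in $\lambda$ with constant at most $850\mu(K-1)\le B$. Some attainable gain at the output is at least $\mu$. Since $B\le LD^2T^2$, this is at least a universal constant times $\sqrt{BLD^2}/T$. $\square$
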